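# A tangent-line proof of the minimization formula for conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Rockafellar and Uryasev that expresses conditional value-at-risk (CVaR) as the minimum of a convex, continuously differentiable function, with value-at-risk (VaR) as the leftmost minimizer. The loss is assumed to have a continuous distribution function and an integrable positive part. Each tail of the loss determines a line that touches the function from below, and the line determined by VaR is horizontal at height CVaR. The whole theorem follows from this observation, without differentiation under the integral sign, interchange of integrals, or division into cases. The same lines give the known extension to distributions with jumps, where one-sided derivatives take the place of the derivative.

## 1. INTRODUCTION

This paper gives an elementary proof of the main theorem of Rockafellar and Uryasev (2000). For a continuously distributed loss and a probability level β, the β-VaR is the smallest threshold that is exceeded with probability $1-\beta$, and the β-CVaR is the average loss beyond that threshold. Provided this average is finite, the theorem says that a single smooth convex minimization produces both numbers.

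Several proofs are known. The original one takes the derivative of an expectation from a proposition of Shapiro and Wardi (1994). Rockafellar and Uryasev (2002), who allow jumps, compute the two one-sided derivatives by separating three ranges of the loss. Valadier (2014) does likewise for the related problem of characterizing quantiles as minimizers, to which Acerbi and Tasche (2002) reduce the formula. Pflug (2000) compares function values directly, which locates a minimizer but does not address smoothness. Howlett and Piantadosi (2007) also give a direct proof, and Pinelis (2013) gives a short proof that VaR is a minimizer. The shortest complete route known to us uses Fubini's theorem to write the expected excess over a threshold as an integral of the tail probability, and then differentiates that integral (see, e.g., Embrechts and Wang 2015, Gushchin and Borzykh 2017).

The proof below uses one inequality: the integral of a function over any set is at most the integral of its positive part. The ingredients have precedents. This inequality is the Neyman–Pearson step in the dual representation of CVaR (see Föllmer and Schied 2002). The resulting envelope of lines is a form of the conjugacy studied by Ogryczak and Ruszczyński (2002), and of the reverse optimization formula of Guan *et al.* (2024), which is the closest earlier statement. Trapping a difference quotient by using an optimality inequality twice is a standard device in economics (see Myerson 1981). The particular two-sided bound that we obtain appears in Gushchin and Borzykh (2017), where it comes from the integral representation.

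The contribution here is to start from the envelope, which can be verified in one line, and to read off from it:

- convexity and continuous differentiability;
- the full set of minimizers;
- the minimum value.

The theorems themselves are not new.

## 2. DESCRIPTION OF THE APPROACH

Consider a decision $\boldsymbol x\in X\subset\mathbb R^n$, a random vector $\boldsymbol y$ in $\mathbb R^m$, and a real-valued loss $f(\boldsymbol x,\boldsymbol y)$ that is measurable in $\boldsymbol y$. Fix $\beta\in(0,1)$. We write $[u]^+=\max\{u,0\}$, and $E[Z;T]$ for the expectation of $Z$ times the indicator of the event $T$. The distribution function of the loss is

$$\Psi(\boldsymbol x,\alpha)=P\{f(\boldsymbol x,\boldsymbol y)\le\alpha\}.\tag{1}$$

Two assumptions are made for each decision $\boldsymbol x$ under consideration:

**(A1)** $E[f(\boldsymbol x,\boldsymbol y)]^+<\infty$.

**(A2)** $\Psi(\boldsymbol x,\cdot)$ is continuous; equivalently, the loss takes each single value with probability zero.

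Rockafellar and Uryasev (2000) state (A2) and use (A1) tacitly, since without it both (3) and (4) below are infinite. They also suppose that $\boldsymbol y$ has a density, which will not be needed.

The β-VaR and β-CVaR are, respectively,

$$\alpha_\beta(\boldsymbol x)=\min\{\alpha\in\mathbb R:\Psi(\boldsymbol x,\alpha)\ge\beta\}\tag{2}$$

and

$$\phi_\beta(\boldsymbol x)=(1-\beta)^{-1}E\big[f(\boldsymbol x,\boldsymbol y);\,f(\boldsymbol x,\boldsymbol y)\ge\alpha_\beta(\boldsymbol x)\big].\tag{3}$$

The function to be minimized is

$$F_\beta(\boldsymbol x,\alpha)=\alpha+(1-\beta)^{-1}E[f(\boldsymbol x,\boldsymbol y)-\alpha]^+.\tag{4}$$

**THEOREM 1** (Rockafellar and Uryasev 2000) *Let $\boldsymbol x\in X$ satisfy (A1) and (A2). Then $F_\beta(\boldsymbol x,\cdot)$ is convex and continuously differentiable, and*

$$\phi_\beta(\boldsymbol x)=\min_{\alpha\in\mathbb R}F_\beta(\boldsymbol x,\alpha).\tag{5}$$

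*The minimizers form a nonempty closed bounded interval, possibly a single point,*

$$A_\beta(\boldsymbol x)=\operatorname*{argmin}_{\alpha\in\mathbb R}F_\beta(\boldsymbol x,\alpha),\tag{6}$$

*whose left endpoint is $\alpha_\beta(\boldsymbol x)$. Consequently,*

$$\alpha_\beta(\boldsymbol x)\in A_\beta(\boldsymbol x)\quad\text{and}\quad\phi_\beta(\boldsymbol x)=F_\beta\big(\boldsymbol x,\alpha_\beta(\boldsymbol x)\big).\tag{7}$$

The proof is in the Appendix, but its idea can be seen at once. With $\boldsymbol x$ fixed, abbreviate $L=f(\boldsymbol x,\boldsymbol y)$, $\Psi(\alpha)=\Psi(\boldsymbol x,\alpha)$, and $F(\alpha)=F_\beta(\boldsymbol x,\alpha)$. In (4), the threshold α plays two roles: it is subtracted from $L$, and it selects the event $\{L>\alpha\}$ over which the difference is integrated. Give the second role to a separate variable $t$. The result is an affine function of α,

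$$\ell_t(\alpha)=\alpha+(1-\beta)^{-1}E[L-\alpha;\,L>t]=m(t)+s(t)\,\alpha,\tag{8}$$

with intercept and slope

$$m(t)=\frac{E[L;\,L>t]}{1-\beta},\qquad s(t)=\frac{\Psi(t)-\beta}{1-\beta}.\tag{9}$$

These are finite under (A1), because $|L|\le[L]^++|t|$ on $\{L>t\}$. The line $\ell_t$ lies below $F$ and touches it at $t$. When $t$ is the β-VaR, the slope is zero and the intercept is the β-CVaR, by their definitions. Thus *CVaR is the height of the horizontal tangent*.

Table 1 shows where the saving lies. The tail-integral proof is also brief once Fubini's theorem and the fundamental theorem of calculus are granted. The present proof needs neither, and asks of the expectation only that it be linear and monotone. It also obtains all three parts of the theorem from the same lines.

**TABLE 1.** Ingredients of the proofs of Theorem 1.

| Route | Convexity | Derivative | Minimum value |
|---|---|---|---|
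| Original | Cited proposition | Cited proposition | Separate calculation |
| Difference quotients | Convex integrand | Three ranges of the loss, on each side | Separate calculation |
| Tail integral | Monotone derivative | Fubini and the fundamental theorem of calculus | Separate calculation |
| Tangent lines | Maximum of the lines | Slope of the line | Intercept of the line |

The companion result on optimizing over $\boldsymbol x$ is a consequence of Theorem 1.

**THEOREM 2** (Rockafellar and Uryasev 2000) *Suppose that (A1) and (A2) hold throughout $X$. Then*

$$\inf_{\boldsymbol x\in X}\phi_\beta(\boldsymbol x)=\inf_{(\boldsymbol x,\alpha)\in X\times\mathbb R}F_\beta(\boldsymbol x,\alpha).\tag{10}$$

*The right side is attained at $(\boldsymbol x^*,\alpha^*)$ exactly when the left side is attained at $\boldsymbol x^*$ and $\alpha^*\in A_\beta(\boldsymbol x^*)$. If that interval is a single point, $\alpha^*$ is the β-VaR of $\boldsymbol x^*$.*

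*Let $C$ be a convex set of decisions on which (A1) and (A2) hold and $f(\cdot,\boldsymbol y)$ is convex for every $\boldsymbol y$. Then $F_\beta$ is convex on $C\times\mathbb R$, and $\phi_\beta$ is convex on $C$. When $X$ is such a set, the joint minimization in (10) is a convex program.*

Its proof, also in the Appendix, is the usual one and is included for completeness.

## 3. AN APPLICATION TO SCENARIO MODELS

When $\boldsymbol y$ is replaced by finitely many scenarios, (A2) fails. Rockafellar and Uryasev (2002) cover this situation by defining CVaR as the mean of the upper tail of mass $1-\beta$, which may include part of an atom at VaR. With $v=\alpha_\beta(\boldsymbol x)$, that mean is

$$\phi_\beta(\boldsymbol x)=(1-\beta)^{-1}\big\{E[L;\,L>v]+(\Psi(v)-\beta)\,v\big\}.\tag{11}$$

Under (A2), this agrees with (3). The lines (8) do not depend on (A2), and they recover the general minimization formula of that paper. Below, $s(t-)$ and $\Psi(t-)$ denote limits from the left.

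**PROPOSITION 1** *Assume only (A1), and define CVaR by (11). Then $F$ is convex, with left derivative $s(t-)$ and right derivative $s(t)$ at each $t$. Formulas (5) and (7) hold, and*

$$A_\beta(\boldsymbol x)=[\alpha_\beta(\boldsymbol x),\alpha_\beta^+(\boldsymbol x)],\quad\text{where }\ \alpha_\beta^+(\boldsymbol x)=\inf\{\alpha:\Psi(\alpha)>\beta\}.\tag{12}$$

*With this definition of CVaR, Theorem 2 holds without (A2).*

*Proof.* Lemma 1 of the Appendix requires only (A1). It gives convexity and, since $s$ is right-continuous, the right derivative $s(t)$.

Replacing $\{L>t\}$ by $\{L\ge t\}$ in (8) gives another line that lies below $F$ and touches it at $t$, this time with slope $s(t-)$. Together with the lemma, this shows that

$$s(\alpha)\le\frac{F(t)-F(\alpha)}{t-\alpha}\le s(t-)\qquad\text{for }\alpha<t.$$

The left derivative is therefore $s(t-)$.

By convexity, $t$ is a minimizer exactly when $s(t-)\le0\le s(t)$, that is, when $\Psi(t-)\le\beta\le\Psi(t)$. The first of these inequalities means $t\le\alpha_\beta^+(\boldsymbol x)$, and the second means $t\ge\alpha_\beta(\boldsymbol x)$. This proves (12). The right side of (11) is $m(v)+s(v)v=F(v)$, which proves (5) and (7). Finally, the proof of Theorem 2 uses (A2) only through the conclusions just established. □

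In particular, the sample-average version of (4) is an exact formula for the CVaR of the empirical distribution.

## 4. CONCLUDING REMARKS

For a continuously distributed loss with integrable positive part, all the assertions of the CVaR minimization theorem follow from one family of supporting lines. Continuity of the distribution makes their slopes continuous and makes the line attached to VaR horizontal. Without continuity, the same argument yields the one-sided derivatives and the interval of minimizers.

Simplicity is partly a matter of judgment, and the gain claimed here is the specific one recorded in Table 1. We have not examined the details of the proofs of Howlett and Piantadosi (2007) or Pinelis (2013), so they are omitted from that comparison. An argument this elementary may also have appeared in sources unknown to us.

## APPENDIX

In the lemma and the proof of Theorem 1, $\boldsymbol x$ is fixed and the notation is that of (8) and (9).

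**LEMMA 1** *Under (A1), for all real $\alpha$ and $t$,*

$$\ell_t(\alpha)\le F(\alpha)=\ell_\alpha(\alpha),\tag{13}$$

*and hence*

$$s(t)(\alpha-t)\le F(\alpha)-F(t)\le s(\alpha)(\alpha-t).\tag{14}$$

*Proof.* We have $(L-\alpha)\mathbf 1_{\{L>t\}}\le[L-\alpha]^+$, with equality when $t=\alpha$. Taking expectations gives (13). Subtracting $\ell_t(t)=F(t)$ from $\ell_t(\alpha)\le F(\alpha)$ gives the left half of (14). Exchanging $\alpha$ and $t$ gives the right half. □

*Proof of Theorem 1.* By (13), $F$ is a maximum of affine functions, so it is convex. By (14), its difference quotient between $t$ and $\alpha$ lies between $s(t)$ and $s(\alpha)$. Since $s$ is continuous by (A2), $F$ is continuously differentiable with $F'=s$.

The minimizers of $F$ are thus the zeros of $s$, that is, the solutions of $\Psi(t)=\beta$. As $\Psi$ is continuous and nondecreasing with limits 0 and 1, these form a nonempty closed bounded interval. Its left endpoint is $v=\alpha_\beta(\boldsymbol x)$, by (2).

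The line $\ell_v$ is horizontal, so $\min F=F(v)=\ell_v(v)=m(v)$. Since $P\{L=v\}=0$, this is $\phi_\beta(\boldsymbol x)$ as defined in (3). □

*Proof of Theorem 2.* For every $(\boldsymbol x,\alpha)\in X\times\mathbb R$, Theorem 1 gives

$$F_\beta(\boldsymbol x,\alpha)\ge\phi_\beta(\boldsymbol x)\ge\inf_X\phi_\beta.$$

The first inequality is an equality exactly when $\alpha$ lies in $A_\beta(\boldsymbol x)$, a set containing $\alpha_\beta(\boldsymbol x)$. This proves (10). A pair attains the infimum exactly when both inequalities are equalities, which is the stated criterion.

For each $\boldsymbol y$, the function $\max\{f(\boldsymbol x,\boldsymbol y)-\alpha,0\}$ is a maximum of two convex functions on $C\times\mathbb R$. Taking expectations shows that $F_\beta$ is convex there. Given $\boldsymbol x_0,\boldsymbol x_1\in C$ and $\lambda\in[0,1]$, put $v_i=\alpha_\beta(\boldsymbol x_i)$ and $\boldsymbol x=(1-\lambda)\boldsymbol x_0+\lambda\boldsymbol x_1$. Then (5), the convexity of $F_\beta$, and (7) yield

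$$\phi_\beta(\boldsymbol x)\le F_\beta\big(\boldsymbol x,(1-\lambda)v_0+\lambda v_1\big)\le(1-\lambda)\phi_\beta(\boldsymbol x_0)+\lambda\phi_\beta(\boldsymbol x_1).$$

Hence $\phi_\beta$ is convex on $C$. □
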